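\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\newtheorem{arem}{Remark}
\renewcommand{\thearem}{A.\arabic{arem}}

\newcommand{\ip}{\frac{1}{2\pi}\int_{-\pi}^{\pi}}
\newcommand{\Av}{\mathsf{Av}}
\newcommand{\md}{\mathcal}
\newcommand{\one}{\mathbf 1}
\newcommand{\near}[1]{\lfloor #1\rceil}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\mes}{mes}

\begin{document}

\title{Limits of robust filtering of sequences with many multiplicative seasonal increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stochastic sequence whose generalized multiple increments with $r$ distinct seasonal lags are periodically stationary and have a given power. It is observed with a noise whose spectral density matrix is known and nonsingular and whose covariances decrease geometrically. We ask by how much the minimax linear filter can reduce the mean square error of the unfiltered observations when the seasonal periods and steps are the most favourable ones. For finite linear functionals, fixed power and bounded integer orders of differencing, the largest reduction is shown to be $\exp\{-(\log r)^{2+o(1)}\}$. The periods $1,2,\ldots,r$ attain this exponent. The proof rests on an inequality of Littlewood type: for distinct $n_j$ and bounded positive integers $d_j$, the $L_1$ norm of $\log|\prod_{j\le r}(1-z^{n_j})^{d_j}|$ on the unit circle is at least $(\log r)^{2-o(1)}$. For unbounded orders a weaker bound is obtained, which still forces the reduction to tend to zero.
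\end{abstract}

\section{Introduction}

Time series recorded at short intervals often contain several seasonal patterns at once (see, for example, the papers by Chan and Tsai [7] and by Xie and Ding [21]). In the approach of Box and Jenkins [6] each pattern is removed by a seasonal difference. This leads to the increment operator
\begin{equation}\label{chi}
\chi(B)=(1-B^{\mu_1s_1})^{d_1}(1-B^{\mu_2s_2})^{d_2}\cdots(1-B^{\mu_rs_r})^{d_r}
\end{equation}
with periods $s_j$, steps $\mu_j$ and orders $d_j$. Sequences which become periodically stationary under such an operator were introduced by Luz and Moklyachuk [13] as sequences with periodically stationary generalized multiple (GM) increments.

When the spectral density is not known, it is natural to minimize the largest error over a class of densities. This approach goes back to Grenander [10] and is surveyed by Kassam and Poor [11]. Vastola and Poor [20] gave explicit robust causal filters for stationary signals in white noise. Luz and Moklyachuk [14] derived equations for the least favourable densities in the filtering problem for GM increments, in particular when only the power of the increments is known. In these equations the operator \eqref{chi} is fixed.

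This article asks how the answer depends on the operator. For one-step forecasting of a scalar sequence without noise there is no such dependence, since the worst error equals the power of the increments. In filtering the arithmetic of the lags $\mu_js_j$ matters. Let $\Gamma(\chi)$ be the amount by which the minimax filter reduces the error of the unfiltered observations. Can the periods and steps be chosen so that $\Gamma(\chi)$ stays away from zero as seasonal factors are added? If not, how slowly can it decrease?

Suppose that the power and the estimated finite functional are fixed, and that the noise has a known nonsingular spectral density and geometrically decreasing covariances. We prove that, over all operators with $r$ distinct lags and integer orders bounded by a fixed number,
\[
\sup_{\chi}\Gamma(\chi)=\exp\{-(\log r)^{2+o(1)}\},\qquad r\to\infty .
\]
No restriction is placed on the size of the lags. For unbounded orders we prove only that the exponent of $\log r$ lies between $1$ and $2$.

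The problem reduces to a lower bound for the mean $L(\chi)$ of $|\log|\chi||$ on the unit circle. Erd\H{o}s and Szekeres [9] asked about the maximum of $|\chi|$ (see Bourgain and Chang [5]), but a large maximum does not imply a large mean. Means of this kind were studied by Amoroso [1]. The Erd\H{o}s--Tur\'an inequality, in the form given by Soundararajan [18], yields $L(\chi)\ge c(\sum d_j)^2/\deg\chi$, which stays bounded for distinct lags and bounded orders.

The closest results known to us concern exponential sums. Konyagin [12] and McGehee, Pigno and Smith [15] proved Littlewood's conjecture that a sum of $r$ distinct exponentials has $L_1$ norm at least $c\log r$. The function $\log|\chi|$ is a series of dilates of such a sum with weights $1/k$. Removing the dilates costs a factor $\log r$, so nothing of Littlewood's bound remains. Bourgain [4] met this obstacle for the series twisted by the character modulo $3$, which arises in the study of sum-free sets. Bedert [2] overcame it and obtained the lower bound $c\log\log r$. We show that the dilates contribute a further factor $(\log r)^{1-o(1)}$ beyond Littlewood's bound. The resulting exponent $2$ is best possible, and the same lower bound holds for the twisted series (Remark~\ref{sumfree}).

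The exposition proceeds as follows. Section 2 recalls the definition of GM increments and states the bounds for $L(\chi)$. Section 3 relates the minimax filtering error to $L(\chi)$. Section 4 gives the results for many seasonal factors. The bounds for $L(\chi)$ are proved in the Appendix.

\section{Sequences with periodically stationary GM increments}

\subsection{Notation and definitions}

Let $B\xi(m)=\xi(m-1)$. The numbers $s_j,\mu_j,d_j$ in \eqref{chi} are positive integers. We combine factors with equal lags, so that
\[
\chi(z)=\prod_{j=1}^r(1-z^{n_j})^{d_j},\qquad 1\le n_1<\ldots<n_r,\qquad d:=d_1+\ldots+d_r .
\]
Functions of $\lambda\in[-\pi,\pi)$ are identified with functions of $z=e^{-i\lambda}$. The letters $c$ and $C$ denote positive constants which may change from line to line.

\begin{dfn}
A $T$-dimensional sequence $\vec\xi(m)$ has stationary GM increments for the operator $\chi$ if $\chi(B)\vec\xi(m)$ is wide sense stationary. A scalar sequence $\xi(m)$ has periodically stationary GM increments with period $T$ if the mean and the covariance function of $\chi(B^T)\xi(m)$ are invariant under the time shift by $T$.
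\end{dfn}

The second case reduces to the first by the transformation
\begin{equation}\label{block}
\vec\xi(m)=\big(\xi(mT),\xi(mT-1),\ldots,\xi(mT-T+1)\big)^{\top}.
\end{equation}
We assume that $\chi(B)\vec\xi(m)$ has zero mean and a spectral density matrix $f(\lambda)$, normalized so that its covariance matrix is $\ip f\,d\lambda$. In the notation of [14] this density is $|\chi^{(d)}_{\overline\mu}|^2|\beta^{(d)}|^{-2}f$.

\subsection{Logarithmic height of a GM increment operator}

\begin{dfn}
The logarithmic height of the operator $\chi$ is
\[
L(\chi)=\ip\big|\log|\chi(e^{-i\lambda})|\big|\,d\lambda .
\]
\end{dfn}

Since $\log|\chi|$ has zero mean, its positive and negative parts both have mean $L(\chi)/2$. The following theorem is the main analytic result of the article.

\begin{thm}\label{height}
1. If $\chi(z)=(1-z)(1-z^2)\cdots(1-z^r)$ and $r\ge2$, then $L(\chi)\le C(\log r)^2$.

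2. For every positive integer $M$ there are $c_M>0$ and $r_M$ such that every operator with $r\ge r_M$ distinct lags and orders $d_j\le M$ satisfies
\[
L(\chi)\ge c_M\frac{(\log r)^2}{(\log\log r)^{17}} .
\]

3. Every operator of sufficiently large total order $d$ satisfies
\[
L(\chi)\ge c\,\frac{\log d}{(\log\log d)^{9}} .
\]
The constants in statements 1 and 3 are absolute.
\end{thm}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Minimax (robust) filtering for a given increment operator}

\subsection{Filtering of vector-valued sequences with GM increments}

\textbf{Filtering problem.} A nonzero functional
\[
A_N\vec\xi=\sum_{k=0}^N(\vec a(k))^{\top}\vec\xi(-k)
\]
is to be estimated from the values $\vec\zeta(m)=\vec\xi(m)+\vec\eta(m)$, $m\le0$. The noise $\vec\eta$ is stationary, has zero mean and is uncorrelated with the increments of $\vec\xi$.

We impose two conditions.
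\begin{itemize}
\item[(F)] The density $f$ belongs to the class $\md D_0=\{f\ge0:\ip f\,d\lambda\in\md C\}$. Here $\md C$ is a bounded set of nonnegative definite matrices which contains a positive definite matrix $\Sigma$.
\item[(G)] The spectral density $g(\lambda)$ of the noise is known, is positive definite for all $\lambda$, and has geometrically decreasing Fourier coefficients.
\end{itemize}
Condition (F) covers the four classes $\md D_0^1,\ldots,\md D_0^4$ of [14] with positive parameters. Condition (G) holds for causal invertible vector ARMA noise with nonsingular innovations.

As in [14], we consider the estimates
\[
\widehat A_N\vec\xi=A_N\vec\zeta-(h(B))^{\top}\chi(B)\vec\zeta(0).
\]
The spectral characteristic $h$ is a bounded analytic vector function in the unit disc. An unbounded characteristic would have infinite worst error in $\md D_0$. With $A(z)=\sum_{k=0}^N\vec a(k)z^k$, the mean square error is
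\[
\Delta(h;f)=\ip\Big[h^{\top}f\,\overline h+(A-\chi h)^{\top}g\,\overline{(A-\chi h)}\Big]d\lambda .
\]
This expression is continuous in $f\in L_1$. Hence its supremum over $\md D_0$ does not change if only densities vanishing near the zeros of $\chi$ are admitted. In particular, it makes no difference whether the increments with unit steps are also required to be stationary.

The choice $h=0$ leaves the observations unfiltered and has the error $\Delta_0=\mathsf E|A_N\vec\eta|^2>0$.

\begin{dfn}
The minimax gain of filtering is
\[
\Gamma(\chi)=\Delta_0-\inf_h\sup_{f\in\md D_0}\Delta(h;f).
\]
\end{dfn}

\begin{thm}\label{gain}
Under conditions (F) and (G) there are positive constants $c$ and $C$, depending only on $\md C$, $g$ and $A$, such that for every operator $\chi$
\[
e^{-C(1+L(\chi))}\le\Gamma(\chi)\le Ce^{-cL(\chi)} .
\]
\end{thm}

\begin{proof}
Put $L=L(\chi)$ and $\Phi(w)=\ip w^{\top}g\overline A\,d\lambda$. Then $\Phi(A)=\Delta_0$ and
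\begin{equation}\label{reduction}
\Delta_0-\Delta(h;f)=2\re\Phi(\chi h)-\ip h^{\top}(f+|\chi|^2g)\overline h\,d\lambda .
\end{equation}
By (G) there is $\rho\in(0,1)$ such that
\begin{equation}\label{Phi}
|\Phi(w)|\le C\sum_{k\ge0}\rho^{2k}|w_k|
\end{equation}
for every bounded analytic $w=\sum w_kz^k$.

Let $\psi$ be the outer function with boundary modulus $\min(1,|\chi|)$ and $\psi(0)>0$. Then $\psi(0)=e^{-L/2}$. The polynomial $\chi$ is outer, so $\chi/\psi$ and $\psi/\chi$ are bounded analytic functions, and $|\psi/\chi|\le1$. Harnack's inequality for $-\log|\psi|$ gives
\begin{equation}\label{harnack}
e^{-CL}\le|\psi(z)|\le e^{-cL},\qquad |z|\le\rho .
\end{equation}

For the upper bound take $f\equiv\Sigma$ and put $v=\chi h/\psi$. The last integral in \eqref{reduction} is at least $c\|v\|_2^2$. Cauchy's estimates on the circle $|z|=\rho$, together with \eqref{Phi} and \eqref{harnack}, give $|\Phi(\psi v)|\le Ce^{-cL}\|v\|_2$. Thus \eqref{reduction} is at most $2Ce^{-cL}\|v\|_2-c\|v\|_2^2$. Maximizing over $\|v\|_2$ proves the upper bound.

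For the lower bound let $q_n$ be the sum of the first $n$ terms of the Taylor series of $1/\psi$. By \eqref{harnack} and Cauchy's estimates, $\|q_n\|_\infty\le Ce^{CL}\rho^{-n}$. The function $A(\psi q_n-1)$ vanishes at the origin to order at least $n$, so \eqref{Phi} gives
\[
|\Phi(A\psi q_n)-\Delta_0|\le Ce^{CL}\rho^{n}.
\]
Choose $n\le C(1+L)$ for which the right side is at most $\Delta_0/2$, and take $h=tAq_n\psi/\chi$ with $t>0$. Both $|h|$ and $|\chi h|$ are at most $te^{C(1+L)}$. Therefore \eqref{reduction} is at least $t\Delta_0-t^2e^{C(1+L)}$ for every $f\in\md D_0$. It remains to maximize over $t$.
\end{proof}

\subsection{Least favourable spectral density for white noise}

For white noise the problem has an explicit solution of the type found by Vastola and Poor [20]. We include it as an illustration.

\begin{exa}
Let $T=1$, $g\equiv\sigma^2$, $A_N\xi=\xi(0)$ and $\md C=\{p_0\}$. Put
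\[
f^0=\sigma^2(\kappa-|\chi|^2)_+,\qquad h^0=\psi_\kappa(0)\psi_\kappa/\chi .
\]
Here $\kappa$ is determined by $\ip f^0d\lambda=p_0$, and $\psi_\kappa$ is the outer function with modulus $\min(1,|\chi|/\sqrt\kappa)$ and $\psi_\kappa(0)>0$.

We have $f^0+\sigma^2|\chi|^2=\sigma^2|\chi/\psi_\kappa|^2$, so \eqref{reduction} shows that $h^0$ is optimal for $f^0$. The modulus $|h^0|$ is maximal on the support of $f^0$. Hence $(h^0,f^0)$ is a saddle point and $\Gamma(\chi)=\sigma^2\psi_\kappa(0)^2$. The choices $h=t\psi/\chi$ and $f\equiv p_0$ in \eqref{reduction} give
\[
\frac{\sigma^4}{\sigma^2+p_0}\,e^{-L(\chi)}\le\Gamma(\chi)\le\frac{\sigma^4}{\min(\sigma^2,p_0)}\,e^{-L(\chi)} .
\]
\end{exa}

\section{Minimax filtering with many seasonal factors}

\subsection{The most favourable periods and steps}

We now keep the set $\md C$, the noise and the functional fixed and let the operator vary. Theorems~\ref{height} and \ref{gain} immediately give the following two statements.

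\begin{thm}\label{main}
Let conditions (F) and (G) hold and let $M$ be a positive integer. Let $\Gamma_{r,M}$ be the supremum of $\Gamma(\chi)$ over all GM increment operators with $r$ distinct lags and integer orders $1\le d_j\le M$. Then for all sufficiently large $r$
\[
\exp\{-C(\log r)^2\}\le\Gamma_{r,M}\le\exp\Big\{-c\,\frac{(\log r)^2}{(\log\log r)^{17}}\Big\},
\]
where $c$ and $C$ depend only on $\md C$, $g$, $A$ and $M$. The lower bound holds for the operator $(1-B)(1-B^2)\cdots(1-B^r)$.
\end{thm}

\begin{cor}\label{anyorder}
Under conditions (F) and (G), every GM increment operator with integer orders and sufficiently large total order $d$ satisfies
\[
\Gamma(\chi)\le\exp\{-c\log d/(\log\log d)^9\}.
\]
\end{cor}

Thus, for bounded orders, the gain decreases faster than every power of $r$, whatever periods and steps are used. It can nevertheless be far larger than for repeated differencing at one lag. For $\chi(z)=(1-z^s)^d$ we have $L(\chi)=d\,L(1-z)$, and the gain is exponentially small in $d$.

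\subsection{Sequences with periodically stationary GM increments}

The transformation \eqref{block} maps the scalar observations at times $m\le0$ onto the vector observations at times $m\le0$, and finite functionals to finite functionals. This gives the next corollary.

\begin{cor}
Let $\xi(m)$ have periodically stationary GM increments $\chi(B^T)\xi(m)$ with a fixed period $T$. Let it be observed with a periodically stationary noise of the same period, uncorrelated with these increments. If the vector sequences obtained by \eqref{block} satisfy (F) and (G), then Theorem~\ref{main} and Corollary~\ref{anyorder} hold for every nonzero functional $\sum_{k=0}^Na(k)\xi(-k)$.
\end{cor}

\begin{rem}
We do not know whether the powers of $\log\log r$ can be removed, or whether the exponent $2$ holds for unbounded orders. Fractional orders and uncertain noise densities are not covered by these results.
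\end{rem}

\section*{Appendix}

\emph{Proof of Theorem~\ref{height}.}

The function $\log|\chi|$ is a series of dilates of a trigonometric polynomial $D$. We first show that $D$ has large mass on a few thin strips. The $k$th dilate then has mass near fractions with denominator $k$. We show that the other dilates cannot cancel this mass, so that the contributions of different $k$ add up.

\medskip
\noindent\textbf{Notation and cited results.}
Put $e(x)=e^{2\pi ix}$ and $\near x=\lfloor x+1/2\rfloor$, and let $\|x\|$ be the distance from $x$ to the nearest integer. The letter $p$ denotes a prime. The functions to be averaged are periodic on $\mathbb R$ with rational periods. We write $\Av F$ for the mean over a period, and take norms, inner products and the measure $\mes$ with respect to this mean. The dilation $U_tF(x)=F(tx)$ preserves the mean for every positive rational $t$.

We use Mertens' estimate $\prod_{p\le x}(1-1/p)^{-1}\asymp\log x$ and the following four results.\begin{itemize}
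\item[(a)] (Kolmogorov; see [22].) If $F_n$ is obtained from a trigonometric polynomial $F$ by deleting the frequencies less than $n$, then $\mes\{|F_n|>t\}\le C\|F\|_1/t$.
\item[(b)] (Balog--Szemer\'edi--Gowers; see [19].) Let $R\ge2$, and let $a_1+a_2=a_3+a_4$ have at least $|\md A|^3/R$ solutions in a finite set $\md A\subset\mathbb Z$. Then some $\md A'\subset\md A$ satisfies $|\md A'|\ge R^{-C}|\md A|$ and $|\md A'+\md A'|\le R^C|\md A'|$.
\item[(c)] (Pl\"unnecke--Ruzsa, see [19]; Sanders [17, Theorem 1.1].) Let $\md A\subset\mathbb Z$ be finite and $|\md A+\md A|\le R|\md A|$, $R\ge2$. Then $|3\md A-2\md A|\le R^5|\md A|$. Moreover, $2\md A-2\md A$ contains a proper progression $\{\sum l_im_i:|l_i|\le J_i\}$ of dimension at most $C\log^6R$ and size at least $\exp(-C\log^7R)|\md A|$.
\item[(d)] (The large sieve [16].) If the points $\alpha_\nu$ are $1/J$-separated modulo $1$, then $\sum_\nu|\sum_{l=0}^{J-1}b_le(l\alpha_\nu)|^2\le2J\sum_l|b_l|^2$.
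\end{itemize}

Let $b(\pm n_j)=d_j$, and let $b(n)=0$ for all other $n$. Put
\begin{equation}\label{u}
D(x)=\sum_nb(n)e(nx),\qquad u(x)=-2\log|\chi(e(x))|=\sum_{k\ge1}\frac{U_kD(x)}{k}.
\end{equation}
The series converges in $L_2$, and $\|u\|_1=2L$, where $L=L(\chi)$. For any set $\md K$ of integers greater than $d^2$, the triangle inequality in $n$ gives
\begin{equation}\label{tail}
\Big\|\sum_{k\in\md K}\frac{U_kD}k\Big\|_2\le2d\Big(\sum_{k>d^2}k^{-2}\Big)^{1/2}\le2 .
\end{equation}

For the operator in statement 1, $D+1$ is the Dirichlet kernel, so $\|D\|_1\le C\log r$. Thus $2L\le\|D\|_1\sum_{k\le r^2}1/k+2\le C(\log r)^2$. This proves statement 1.

\medskip
\noindent\textbf{Sieving the series.}
Put $\ell=\log d$. In proving statements 2 and 3 we may assume that $d$ is large and that $L\le\ell^2$. The next lemma is the sieving device of Bourgain [4].

\begin{alem}\label{sieve}
Let $\md P$ be a set of primes not exceeding $d^2$, and let $\md N$ be the set of positive integers with all prime factors in $\md P$. Put $Z=\sum_{k\in\md N}1/k$ and $v=\sum_{k\in\md N}U_kD/k$. Then
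\[
\|v\|_1\le C\ell L/Z+2 .
\]
\end{alem}

\begin{proof}
Apply to \eqref{u} the product of the operators $1-U_p/p$ over $p\le d^2$, $p\notin\md P$. Its norm in $L_1$ is at most $Z^{-1}\prod_{p\le d^2}(1-1/p)^{-1}\le C\ell/Z$. The result differs from $v$ by a sum of the form \eqref{tail}.
\end{proof}

Put $K=\ell^4$. The lemma with empty $\md P$ gives $\|D\|_1\le K$. Since $b(n)\le\widehat u(n)\le2L$, we also have $d_j\le K$ and $r\ge d/K$.

\medskip
\noindent\textbf{Mass of $D$ on thin strips.}
The first stage of the next proof uses the idea of McGehee, Pigno and Smith [15]. The additive energy of extreme segments of a set with small $L_1$ norm, which enters the second stage, was studied by Bloom and Green [3].

\begin{alem}\label{strips}
There are a set $\md S$ of at most $\ell^C$ positive integers and a number $\delta$ with $\log(1/\delta)\asymp\ell/(\log\ell)^6$ such that
\[
\Av(|D|\one_E)\ge\frac{c\ell}{\log\ell},\qquad E=\bigcup_{m\in\md S}\{x:\|mx\|\le\delta\}.
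\]
All constants here are absolute.
\end{alem}

\begin{proof}
Fix an integer $H$ with $\sqrt d\le H\le r$, and let $\md A$ be the set of the $H$ largest lags. For $\md A'\subset\md A$ put $\phi_{\md A'}(x)=H^{-1}\sum_{n\in\md A'}e(nx)$, and let $\phi=\phi_{\md A}$. Put $D_H(x)=\sum_{n\in\md A}b(n)e(nx)$. Then
\[
|\phi|\le1,\qquad\|\phi\|_2=H^{-1/2},\qquad|D_H|\le KH,\qquad\|D_H\|_2\le K\sqrt H .
\]

\emph{Stage (i).} The set $V=\{|D|>HK^4\}$ has measure at most $1/(HK^3)$. Let $G$ be the outer function of $e(x)$ with positive mean whose modulus is $K^{-2}$ on $V$ and $1$ elsewhere. Then
\[
\|1-G\|_2^2\le2(1-\Av G)\le-2\log\Av G\le\frac{4\log K}{HK^3}.
\]
All frequencies of $\phi G$ are at least $\min\md A$. Hence
\[
\Av|D\phi G|\ge|\langle D,\phi G\rangle|=|\langle D_H,\phi G\rangle|
\ge1-\|D_H\|_2\|1-G\|_2=1-o(1).
\]
Each of the sets $V$ and $\{|\phi|<K^{-2}\}$ contributes at most $1/K$ to the left side. By the Cauchy--Schwarz inequality, the set $\{|D|\le HK^{-2}\}$ contributes at most $(H/K)^{1/2}\|\phi\|_2=K^{-1/2}$. Therefore
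\[
\Av(|D|\one_{W_H})\ge\tfrac12,\qquad W_H=\{HK^{-2}<|D|\le HK^4,\ |\phi|\ge K^{-2}\}.
\]
Let $H$ run through a geometric progression with ratio $\lceil K^6\rceil$. This gives $\asymp\ell/\log\ell$ disjoint sets $W_H$. It now suffices to cover each set $\{|\phi|\ge K^{-2}\}$ by $K^C$ strips $\{\|mx\|\le\delta\}$.

\emph{Stage (ii).} By (a),
\[
\|D_H\|_{4/3}^{4/3}\le CK\int_0^{KH}t^{-2/3}dt\le CK^{4/3}H^{1/3}.
\]
For every $\md A'\subset\md A$, H\"older's inequality gives
\[
|\md A'|\le\langle D_H,H\phi_{\md A'}\rangle\le CKH^{1/4}\|H\phi_{\md A'}\|_4 .
\]
So, if $|\md A'|\ge H/(2K^2)$, the equation in (b) has at least $cK^{-6}|\md A'|^3$ solutions in $\md A'$. Repeated application of (b) yields a partition $\md A=\md A_0\cup\md A_1\cup\ldots\cup\md A_I$ with $|\md A_0|<H/(2K^2)$, $I\le K^C$ and
\[
|\md A_i|\ge K^{-C}H,\qquad|\md A_i+\md A_i|\le K^C|\md A_i|,\qquad i\ge1 .
\]
If $|\phi(x)|\ge K^{-2}$, then $x$ lies in one of the sets $E_i=\{|\phi_{\md A_i}|\ge1/(2K^2I)\}$, $i\ge1$.

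\emph{Stage (iii).} The progression given by (c) for $\md A_i$ has size at least $d^{1/3}$ and dimension at most $C(\log\ell)^6$. Taking its longest side, we find $m\ge1$ such that
\[
\{0,m,\ldots,(J-1)m\}\subset2\md A_i-2\md A_i,\qquad J=\lceil\exp(c\ell/(\log\ell)^6)\rceil .
\]
The set $\md T=\md A_i-\{0,m,\ldots,(J-1)m\}$ has at most $K^CH$ elements by (c), and
\[
JH\phi_{\md A_i}(x)=\sum_{n\in\md T}e(nx)\sum_{l=0}^{J-1}\one_{\md A_i}(n+lm)e(lmx).
\]
Take a maximal family of points $x_\nu\in E_i$ for which the $mx_\nu$ are $1/J$-separated modulo $1$. The Cauchy--Schwarz inequality and (d) give
\[
J^2H^2\sum_\nu|\phi_{\md A_i}(x_\nu)|^2\le|\md T|\cdot2J\cdot J|\md A_i|\le K^CJ^2H^2 .
\]
Hence the family has at most $K^C$ members. By Dirichlet's theorem there are positive integers $q_\nu\le\sqrt J$ with $\|q_\nu mx_\nu\|\le1/\sqrt J$. Every $x\in E_i$ satisfies $\|mx-mx_\nu\|<1/J$ for some $\nu$, and then $\|q_\nu mx\|\le2/\sqrt J$. We take $\delta=2/\sqrt J$ and let $\md S$ consist of all the numbers $q_\nu m$.
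\end{proof}

\noindent\textbf{Mass of $D$ near fractions.}
Put $P=\delta^{-1/(2M+4)}$ for statement 2 and $P=\delta^{-1/6}$ for statement 3. From now on, constants in the proof of statement 2 may depend on $M$. For $m\in\md S$ and $k\le P$ define the $1$-periodic sets
\[
F_{m,k}=\{x:|mkx-a|\le\delta\text{ for some integer }a\text{ coprime to }k\}.
\]
For fixed $m$ they are disjoint, because $2\delta<P^{-2}$.

The next lemma is the only place where the bound on the orders is used. It is in the spirit of Cohen's idempotent theorem [8]: a polynomial with bounded integer coefficients and small norm cannot spread its mass over denominators that involve many different primes.

\begin{alem}\label{rigid}
Suppose that all $d_j\le M$. For every $m\in\md S$ there is a set $\md B_m$ of at most $\ell^C$ primes such that
\[
{\sum_k}'\Av(|D|\one_{F_{m,k}})\le\frac1{|\md S|},
\]
where the sum is over those $k\le P$ which have a prime factor outside $\md B_m$.
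\end{alem}

\begin{proof}
We work on $\mathbb R/\mathbb Z$. Let $\mathfrak F=\bigcup_{k\le P}F_{m,k}$. For $x\in F_{m,k}$ let $\Pi(x)$ be the set of prime factors of $k$, and let $\Pi(x)$ be empty for $x\notin\mathfrak F$. Then $|\Pi(x)|\le\log_2P\le\ell$. Put $n_0=2M+1$.

\emph{Stage (i).} Suppose that $1\le n\le n_0$, that $y,y_0,\ldots,y_n\in\mathfrak F$, and that $y=y_1+\ldots+y_n-(n-1)y_0$. The reduced fractions approximating $my,my_0,\ldots,my_n$ satisfy the same relation modulo $1$ with an error at most $2n\delta<P^{-n-2}$. They have a common denominator at most $P^{n+2}$, so the error is zero. Consequently
\begin{equation}\label{Pi}
\Pi(y)\subset\Pi(y_0)\cup\ldots\cup\Pi(y_n).
\end{equation}

\emph{Stage (ii).} Let $X_1,X_2,\ldots$ be independent with density $|D|/\|D\|_1$, and let $S_n=X_1+\ldots+X_n$. Fix $\varepsilon\in(0,1)$. We construct sets of primes $\Lambda(x)$, of size at most $\Lambda_0=n_0(n_0+1)\ell\varepsilon^{-2^{n_0}}$, such that
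\begin{equation}\label{explain}
\mathsf P\{\Pi(S_n)\not\subset\Lambda(X_1)\cup\ldots\cup\Lambda(X_n)\}\le\varepsilon,\qquad1\le n\le n_0 .
\end{equation}

Fix $n$. Say that $x'=(x_1',\ldots,x_n')$, with sum $s'$, covers $(x_1,\ldots,x_n)$ if $s'$ and all the points $x_i+s'-x_i'$ belong to $\mathfrak F$. We choose points $x'$ one after another. Let $\md G$ be the set of $n$-tuples which have their sum in $\mathfrak F$ and are not yet covered.

Suppose that $X=(X_1,\ldots,X_n)$ lies in $\md G$ with probability greater than $\varepsilon$, and let $X'$ be an independent copy of $X$. Consider the $2^n$ tuples whose $i$th coordinate is $X_i$ or $X_i'$. By $n$ applications of the Cauchy--Schwarz inequality, they all lie in $\md G$ with probability at least $\varepsilon^{2^n}$. By Fubini's theorem, some value $x'$ of $X'$ covers a part of $\md G$ of probability at least $\varepsilon^{2^n}$. Thus after at most $\varepsilon^{-2^n}$ choices the probability of $\md G$ is at most $\varepsilon$.

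Let $\Lambda(x)$ be the union of the sets $\Pi(s')$ and $\Pi(x+s'-x_i')$ over all $n\le n_0$, all chosen $x'$ and all $i$. Since
\[
S_n=\sum_{i=1}^n(X_i+s'-x_i')-(n-1)s',
\]
inclusion \eqref{Pi} implies \eqref{explain}.

\emph{Stage (iii).} Put $\pi_p=\mathsf P\{p\in\Lambda(X_1)\}$, so that $\sum_p\pi_p\le\Lambda_0$. Write $D=D_p'+D_p''$, where $D_p''$ is the restriction of $D$ to $\{x:p\in\Lambda(x)\}$. Then $\|D_p''\|_1\le K\pi_p$.

Let $\Theta$ be the polynomial of degree at most $n_0$ with $\Theta(i)=i$ and $\Theta'(i)=0$ for $i=0,\ldots,M$. We evaluate polynomials in the convolution algebra $L_1$ with a unit adjoined. All Fourier coefficients of $D$ belong to $\{0,\ldots,M\}$, so $\Theta(D)=D$ and $\Theta'(D)=0$. Taylor's formula gives
\[
\|\Theta(D_p')-D\|_1\le CK^{n_0}\pi_p^2 .
\]
Since $\Theta$ has no constant term, $|\Theta(D_p')|\le C\sum_{n=1}^{n_0}|D_p'|^{*n}$. Therefore
\[
\int_{\{p\in\Pi(x)\}}|D|\,dx\le CK^{n_0}\Big(\pi_p^2+\sum_{n=1}^{n_0}
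\mathsf P\Big\{p\in\Pi(S_n)\setminus\bigcup_{i\le n}\Lambda(X_i)\Big\}\Big).
\]
Let $\md B_m=\{p:\pi_p>\varepsilon/\Lambda_0\}$. This set has at most $\Lambda_0^2/\varepsilon$ elements. By \eqref{explain} and $|\Pi(S_n)|\le\ell$, the sum of the right side over $p\notin\md B_m$ is at most $CK^{n_0}(1+n_0\ell)\varepsilon$. The choice $\varepsilon=\ell^{-C}$ with a sufficiently large $C$ completes the proof.
\end{proof}

\noindent\textbf{Choice of the primes.}
Let $\md B=\bigcup_m\md B_m$ for statement 2, and let $\md B$ be empty for statement 3. Choose $Q=\ell^C$ so large that $Q\ge12\ell K|\md S|$ and $Q\ge2|\md B|$. Put $Y=P^{1/(10\log\ell)}$, and let $\md P$ consist of the primes in $(Q,Y]$ outside $\md B$. Define $\md N$, $Z$ and $v$ as in Lemma~\ref{sieve}. Mertens' estimate gives
\begin{equation}\label{Z}
Z\asymp\frac{\log Y}{\log Q}\asymp\frac{\ell}{(\log\ell)^8}.
\end{equation}
Since $p^{1/\log Y}<3$ for $p\in\md P$,
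\begin{equation}\label{rankin}
\sum_{k\in\md N,\,k>P}\frac1k\le P^{-1/\log Y}\prod_{p\in\md P}\Big(1-\frac3p\Big)^{-1}\le C\ell^{-7}.
\end{equation}
Thus, with $\md N_P=\md N\cap[1,P]$, the function $v_P=\sum_{k\in\md N_P}U_kD/k$ satisfies $\|v-v_P\|_1\le1$.

For a positive integer $t$ let $\omega_t(y)$ be the number of $p\in\md P$ which divide $\near{ty}$. With respect to $\mes$, these divisibility conditions are independent and have probabilities $1/p$. Hence $\Av\exp(\omega_t)\le\prod_{p\in\md P}(1+2/p)\le C\ell^2$. It follows that the set
\[
\md X=\{y:\omega_{mk}(y)>3\ell\text{ for some }m\in\md S,\ k\le P\}
\]
has measure at most $C|\md S|P\ell^2d^{-3}\le d^{-2}$. Since $|D|\le2d$,
\begin{equation}\label{X}
\Av(|D|\one_{\md X})\le2/d .
\end{equation}

\begin{alem}\label{cross}
We have
\[
\sum_{m\in\md S}\ \sum_{\substack{j,k\in\md N_P\\ j>1,\ \gcd(j,k)=1}}\frac1j\,\Av\big(|D(y)|\one_{F_{m,k}}(y/j)\big)\le1 .
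\]
\end{alem}

\begin{proof}
Fix $m$ and $y$. If $y/j\in F_{m,k}$, then $|mky-ja|\le P\delta$ for an integer $a$ coprime to $k$. The fraction $ja/k$ is reduced and lies within $P\delta$ of $my$. Since $2P\delta<P^{-2}$, at most one value of $k$ can occur. Moreover, $j$ divides $\near{mky}$.

For $y\notin\md X$ the sum of $1/j$ over such $j>1$ is therefore at most $(1-1/Q)^{-3\ell}-1\le6\ell/Q$. For $y\in\md X$ it is at most $Z$. By \eqref{X}, the whole expression does not exceed $|\md S|(6\ell K/Q+2Z/d)\le1$.
\end{proof}

\noindent\textbf{Completion of the proof.}
Put $a_k=|U_kD|/k$ and $\Omega_k=\bigcup_{m\in\md S}F_{m,k}$. All indices $j,k$ below belong to $\md N_P$.

To prove statement 3, note that $\Omega_1=E$ and $|v_P|\ge a_1-\sum_{j>1}a_j$. After the substitution $y=jx$, the terms with $k=1$ in Lemma~\ref{cross} give $\sum_{j>1}\Av(a_j\one_E)\le1$. So $\|v\|_1\ge c\ell/\log\ell$ by Lemma~\ref{strips}. Lemma~\ref{sieve} and \eqref{Z} now give
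\[
L\ge\frac{cZ}{\log\ell}\ge\frac{c\ell}{(\log\ell)^9}.
\]

We turn to statement 2. At each point at most one of the numbers $a_k-\sum_{j\ne k}a_j$ is positive, and it does not exceed $|v_P|$. Hence
\begin{equation}\label{split}
\|v_P\|_1\ge\sum_k\Av(a_k\one_{\Omega_k})-\sum_{j\ne k}\Av(a_j\one_{\Omega_k}).
\end{equation}

In the first sum substitute $y=kx$. If $y\in E\setminus\md X$ and $\|my\|\le\delta$ with $m\in\md S$, then $y/k\in\Omega_k$ for every $k$ coprime to $\near{my}$. By \eqref{rankin}, the sum of $1/k$ over these $k$ is at least $Z-C\ell^{-7}-3\ell Z/Q\ge Z/2$. By Lemma~\ref{strips} and \eqref{X}, the first sum in \eqref{split} is at least $cZ\ell/\log\ell$.

In the second sum write $j=tj'$ and $k=tk'$ with $t=\gcd(j,k)$, and substitute $y=jx$. If $x\in F_{m,k}$, then $y/j'=tx\in F_{m,k'}$. Summing the factor $1/t$ over $t\in\md N$, we bound the second sum by
\[
Z\sum_{m\in\md S}\ \sum_{\substack{j'k'>1\\ \gcd(j',k')=1}}\frac1{j'}\,\Av\big(|D(y)|\one_{F_{m,k'}}(y/j')\big).
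\]
The terms with $j'>1$ contribute at most $Z$ by Lemma~\ref{cross}. If $j'=1$, then $k'>1$ has a prime factor in $\md P$, and so outside $\md B$. These terms contribute at most $Z$ by Lemma~\ref{rigid}.

Thus $\|v\|_1\ge cZ\ell/\log\ell$. Lemma~\ref{sieve} and \eqref{Z} give
\[
L\ge\frac{cZ^2}{\log\ell}\ge\frac{c\ell^2}{(\log\ell)^{17}}.
\]
Since $r\le d\le Mr$, this proves statement 2. \hfill$\square$

\begin{arem}\label{sumfree}
Let all $d_j=1$, let $\theta$ be the nonprincipal character modulo $3$, and replace $u$ by $u_\theta=\sum_k\theta(k)U_kD/k$. In Lemma~\ref{sieve} use the operators $1-\theta(p)U_p/p$, and insert the factor $\theta(k)$ in $v$ and $v_P$. The bound $d_j\le K$ is now trivial. The rest of the proof is unchanged, because it uses only the moduli $a_k$, and $|\theta(k)|=1$ on $\md N$. Hence $\|u_\theta\|_1\ge c(\log r)^2/(\log\log r)^{17}$ for large $r$.

For almost every $x$, the number of $j$ with $n_jx\in(1/3,2/3)$ modulo $1$ equals $r/3-\frac{\sqrt3}{2\pi}u_\theta(x)$, and these $n_j$ form a sum-free set. Since $u_\theta$ has zero mean, it follows as in [4] that every set of $r$ positive integers, with $r$ large, has a sum-free subset of size at least $r/3+c(\log r)^2/(\log\log r)^{17}$. The bound in [2] is $r/3+c\log\log r$.
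\end{arem}

\end{document}
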